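\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\IT}{\mathrm{IT}}
\newcommand{\RSE}{\mathrm{RSE}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the hardness of choosing the momentum in the adaptive deterministic block coordinate descent method for linear least-squares problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we show that the best momentum parameter of the adaptive deterministic block coordinate descent method with momentum (mADBCD) of Tan, Deng, Qiu and Guo is hard to approximate in the worst case. Fix a rational $\bar\beta\in(0,1)$, such as the value $0.9$ of their experiments, and any $\xi>0$. We first prove that the iteration count, as a function of $\beta\in[0,\bar\beta]$, can be any step function with integer values at least $6$, outside arbitrarily small neighborhoods of its jumps. We then prove that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a $\beta\in[0,\bar\beta]$ whose count is within a factor $(n\kappa)^{1-\xi}$ of the best one. Here $n$ is the number of unknowns and $\kappa$ is the condition number of the normal equations. The exponent is optimal, since $\beta=0$ attains the factor $n\kappa$ up to a logarithm. Momentum that varies between steps cannot compete with the best constant either: the same factor holds for values in $[0,\bar\beta]$ with $\bar\beta<1/2$, and the factor $n^{1-\xi}$ holds for values in $[0,1]$. The results concern exact arithmetic, and the examples are large and ill-conditioned.
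\end{abstract}

\noindent\textbf{Keywords:} Linear least-squares problem, Block coordinate descent method, Heavy ball method, Optimal parameter, NP-hardness

\section{Introduction}
The speed of an iterative solver often depends on a scalar parameter that its user must supply. We study the choice of such a parameter for the linear least-squares problem
\begin{equation}\label{ls}
\min_{\bx\in\mathbb R^n}\|\bb-\bA\bx\|_2,
\end{equation}
where $\bA\in\mathbb R^{m\times n}$ has full column rank. We write $\bx_\star=\bA^\dagger\bb$ for the solution, assumed nonzero, and $\kappa=\sigma_{\max}^2(\bA)/\sigma_{\min}^2(\bA)$.

\subsection{The block coordinate descent methods with momentum}
Leventhal and Lewis \cite{LL} analyzed coordinate descent for \eqref{ls} with random columns, and Bai and Wu \cite{BW} made the selection greedy. Chen and Huang \cite{CH} updated a greedy block of coordinates by a single line search. In 2024, Tan, Deng, Qiu and Guo \cite{TDQG} introduced the mADBCD method. It selects the entries of the normal-equation residual that reach its root mean square, performs an exact line search, and adds Polyak's heavy ball term \cite{Pol} with a parameter $\beta$.

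The large speed-ups reported in \cite{TDQG} use a value $\beta\in[0,0.9]$ chosen separately for each problem. The error estimate \cite[Theorem 3.1]{TDQG} does not explain these values, since for a given index set it is best at $\beta=0$. That paper closes with two questions: how to determine the optimal $\beta$ or a good range for it, and how to choose the momentum adaptively. Wu, Zuo and Wang \cite{WZW} ask the first question for related row-action methods.

\subsection{The choice of parameters in iterative methods}
Optimal asymptotic parameters are classical for the stationary heavy ball method on quadratics \cite{Pol} and for SOR on consistently ordered matrices \cite{You}. Gupta and Roughgarden \cite{GR} studied learning a step size from sample problems, and Khodak et al.\ \cite{KCBT} learned the SOR parameter from iteration counts. For these stationary linear solvers, each iterate is a polynomial of moderate degree in the parameter. Whether some value reaches a tolerance in $k$ steps is then a univariate polynomial inequality, decidable in time polynomial in $k$ and the input length.

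The closest hardness result known to us is due to Sharma \cite{Sha}. He showed that exactly minimizing the total iteration count of gradient descent over a sample of piecewise quadratic objectives is NP-hard, for step sizes in a given window and a bounded horizon. His reduction, like ours, stores a truth assignment in the itinerary determined by one real parameter. Reading digits with an expanding piecewise linear map is an older device, see \cite{SS}. Hard computations have also been embedded in the simplex method \cite{DS} and in online gradient descent \cite{CRW}. Our first result is modeled on the theorem of Greenbaum, Pt\'ak and Strako\v{s} \cite{GPS} that GMRES can follow any nonincreasing convergence curve.

In this paper, we work with a single consistent least-squares problem, so that all nonlinearity must come from the solver. We show that the selection rule of the mADBCD method can execute a threshold circuit with input $\beta$, and that this circuit can decide when the method stops. For every fixed rational $\bar\beta\in(0,1)$ and $\xi>0$, this has the following consequences in exact arithmetic.
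\begin{enumerate}
\item The curve of iteration count against $\beta\in[0,\bar\beta]$, plotted for ten matrices in \cite{TDQG}, can be any step function with integer values at least $6$, away from its jumps (Theorem \ref{thm:curve}).
\item Unless $\mathrm P=\mathrm{NP}$, no polynomial-time choice of $\beta\in[0,\bar\beta]$ is always within a factor $(n\kappa)^{1-\xi}$ of the best count (Theorem \ref{thm:hard}). The estimate of \cite{TDQG} for $\beta=0$ gives the factor $1+n\kappa\ln(10^6\kappa)$, so the exponent is sharp.
\item The same holds for variable momentum in $[0,\bar\beta]$ when $\bar\beta<1/2$. For variable momentum in $[0,1]$, it holds with the factor $n^{1-\xi}$ (Theorem \ref{thm:all}). In both cases it is already hard to choose the first momentum value.
\end{enumerate}
To our knowledge, these are the first hardness results for tuning one scalar parameter of a linear solver on one system.

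Section \ref{sec:2} recalls the method and gives three lemmas. Section \ref{sec:3} constructs the least-squares problems and determines their iteration counts. Sections \ref{sec:4} and \ref{sec:5} treat the optimal parameter and variable momentum, and Section \ref{sec:6} concludes.

\section{Notation and preliminary results}\label{sec:2}
\textbf{Notation.} We put $\bH=\bA^T\bA$ and call $\bs^{(k)}=\bA^T(\bb-\bA\bx^{(k)})$ the residual at time $k$. The unit coordinate vectors are $\mathbf e_i$. A rational $\bar\beta\in(0,1)$ is fixed, and constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\bar\beta$. We set
$$
\gamma=\begin{cases}1-\bar\beta,&\bar\beta\ge1/2,\\ 1/2-\bar\beta,&\bar\beta<1/2,\end{cases}
\qquad \mu=\gamma^4/8,\qquad g=1-\mu,\qquad M=4/\bar\beta .
$$
A \emph{schedule} is a sequence $(\beta_k)_{k\ge1}$ in $[0,1]$. It is \emph{admissible} if it lies in $[0,\bar\beta]$ and, in the case $\bar\beta\ge1/2$, is constant.

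\textbf{The mADBCD method.} The method of \cite{TDQG} is Algorithm \ref{alg} with a constant schedule $\beta_k=\beta$. The value $\beta_1$ has no effect, so the first momentum value is $\beta_2$.

\begin{algorithm}[ht]
\caption{The mADBCD method with a schedule}\label{alg}
\KwIn{$\bA$, $\bb$, $(\beta_k)$ and $\bx^{(0)}=\bx^{(1)}=\mathbf 0$}
\For{$k=1,2,\ldots$}{
Put $\theta_k=\|\bs^{(k)}\|_2/\sqrt n$ and select $\tau_k=\{i: |s^{(k)}_i|\ge\theta_k\}$\;
Compute $\eta_k=\sum_{i\in\tau_k}s_i^{(k)}\mathbf e_i$ and $t_k=\|\eta_k\|_2^2/\|\bA\eta_k\|_2^2$\;
Set $\bx^{(k+1)}=\bx^{(k)}+t_k\eta_k+\beta_k(\bx^{(k)}-\bx^{(k-1)})$\;}
\end{algorithm}

We use the starting point and stopping rule of \cite{TDQG}. Thus the iteration count $\IT$ is the least $k$ for which
$$
\RSE=\|\bx^{(k+1)}-\bx_\star\|_2^2/\|\bx_\star\|_2^2<10^{-6},
$$
and it is $\infty$ if there is none. For a constant schedule we write $\IT(\beta)$. Summing the updates gives
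\begin{equation}\label{sum}
\bx^{(k)}=\sum_{j<k}\omega_{j,k}t_j\eta_j,\qquad
\omega_{j,k}=1+\beta_{j+1}+\beta_{j+1}\beta_{j+2}+\cdots+\beta_{j+1}\cdots\beta_{k-1}.
\end{equation}
Here $\omega_{k-1,k}=1$, $\omega_{j-1,k}=1+\beta_j\omega_{j,k}$ and $1\le\omega_{j,k}\le k-j$. For admissible schedules, also $\omega_{j,k}\le1/\gamma$.

\begin{lemma}[\cite{TDQG}]\label{lem:zero}
For every problem \eqref{ls}, $\IT(0)\le1+n\kappa\ln(10^6\kappa)$.
\end{lemma}
\begin{proof}
With $\beta=0$, step $k$ decreases $E_k=\|\bA(\bx^{(k)}-\bx_\star)\|_2^2$ by
$t_k\|\eta_k\|_2^2\ge\|\bs^{(k)}\|_2^2/(n\sigma^2_{\max}(\bA))\ge E_k/(n\kappa)$.
Hence $\RSE\le\kappa(1-1/(n\kappa))^k$ after $k$ steps.
\end{proof}

The iterates depend only on $\bH$ and $\bs^{(1)}$, and we may prescribe these directly.

\begin{lemma}\label{lem:real}
From a rational positive definite matrix $\bH$, one can compute in polynomial time a rational $\bA$ with $\bA^T\bA=\bH$. For any $\bs$, the consistent problem with $\bb=\bA\bH^{-1}\bs$ has $\bs^{(1)}=\bs$.
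\end{lemma}
\begin{proof}
Gaussian elimination writes $\bH$ as a sum of terms $(a/q^2)\mathbf l\mathbf l^T$, with positive integers $a,q$ and rational vectors $\mathbf l$. Every power of two is a square or a sum of two equal squares. So the binary expansion writes $a$ as a sum of $O(1+\log a)$ squares $u^2$. Take the vectors $(u/q)\mathbf l^T$ as rows of $\bA$. The last assertion is immediate.
\end{proof}

The third lemma describes a zigzag in two coordinates that no admissible schedule can interrupt.

\begin{lemma}\label{lem:osc}
For an admissible schedule, let $\bar a_1=-\bar a_0=g\gamma^2$ and $\bar a_{k+1}=g-\beta_k(\bar a_k+\bar a_{k-1})$. Then
$$g\gamma^2\le\bar a_k\le g\qquad(k\ge1).$$
If $a_{k+1}=g-\beta_k(a_k+a_{k-1})+\psi_k$ with the same initial values, then
$$|a_{k+1}-\bar a_{k+1}|\le4\gamma^{-2}\max_{j\le k}|\psi_j|.$$
\end{lemma}
\begin{proof}
We have $\bar a_2=g$, and $\bar a_{k+1}\le g$ whenever $\bar a_k+\bar a_{k-1}\ge0$. If $\bar\beta<1/2$, induction gives $\bar a_{k+1}\ge g(1-2\bar\beta)=2g\gamma$, and it gives the second claim with the constant $1/(2\gamma)$.

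Otherwise $\beta_k=\beta\le1-\gamma$. Then $\bar a_3\ge g(\gamma-\gamma^2)\ge g\gamma^2$, and inductively for $k\ge2$,
$$
\bar a_{k+2}=g-\beta\bigl(g+(1-\beta)\bar a_k-\beta\bar a_{k-1}\bigr)\ge g(1-\beta)^2\ge g\gamma^2 .
$$
Both roots of $\lambda^2+\beta\lambda+\beta$ have modulus $\sqrt\beta$. The impulse response of the recurrence therefore has absolute sum at most $(1-\sqrt\beta)^{-2}\le4\gamma^{-2}$.
\end{proof}

For a constant schedule $\beta\in[0,\bar\beta]$ and $k\ge1$, define
\begin{equation}\label{tstar}
t_k^\star(\beta)=1-\frac{\bar a_{k+2}}{g+\bar a_{k+1}}\in[\gamma^2/2,\,1].
\end{equation}
Replacing $\beta$ by $\beta'\in[0,\bar\beta]$ is a perturbation with $|\psi_j|\le2|\beta-\beta'|$. So $t_k^\star$ is Lipschitz continuous, with a constant that depends only on $\gamma$.

\section{The programmable least-squares problems and their iteration counts}\label{sec:3}
In this section, we first define the computations to be embedded. We then construct the corresponding problem and analyze the mADBCD method on it.

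\begin{definition}
A \emph{program} has layers $1,\ldots,L$. Each layer contains one \emph{register} and finitely many \emph{gates}, together called nodes, and $\ell(u)$ is the layer of node $u$. The register of layer $j$ holds a real number $z_j$, and a gate $v$ holds a bit $y_v$. A node $u$ of layer $j\ge3$ has a \emph{rule}
\begin{equation}\label{rule}
\alpha_u+\lambda_u\beta_{j-1}+\lambda'_uz_{j-1}+\sum_{\text{gates }v:\ \ell(v)<j}w_{uv}\,\omega_{\ell(v),j}\,y_v .
\end{equation}
The \emph{bias} $\alpha_u$ and the rational weights $\lambda_u,\lambda_u',w_{uv}$ have modulus at most $M$. Layers $1$ and $2$ have no gates, and their registers have the rule $0$. At most one gate in each layer is marked as \emph{halting}.

Given a schedule and $\rho>0$, a \emph{run} assigns values layer by layer. Each node $u$ receives some number $\zeta_u$ within $\rho$ of its rule. A register stores $\zeta_u$, and a gate stores $1$ if $\zeta_u\ge0$ and $0$ otherwise. The run \emph{halts}, and ends, in the first layer whose halting gate is $1$, if there is one. The program is \emph{safe} if $|z_j|\le5$ in all runs with admissible schedules.
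\end{definition}

The problem will have four parts. A \emph{reservoir} holds nearly all of the error, and its residuals lie just below the threshold $\theta_k$. An \emph{oscillator} keeps the threshold above them and keeps $t_k$ close to $1$. A \emph{controller} evaluates one layer of the program per step. When the program halts, \emph{brakes} shorten one step so that the oscillation vanishes at the next time. The threshold then drops, and one more step solves the reservoir.

\textbf{The parameters.} Let $\rho_0\le1/100$ and $c_0$ be small positive rational constants, and let $0<\rho\le\rho_0$. For each halting gate $v_k$, where $k$ is its layer, and each $\beta'\in\rho_0\mathbb Z\cap[0,\bar\beta]$, add to layer $k$ two gates $v^\pm_{k,\beta'}$ with the rules $\pm(\beta_{k-1}-\beta')-3\rho_0$. No rule reads these gates. In every run that reaches layer $k$,
\begin{equation}\label{loc}
\text{both gates are $0$ for some $\beta'$, and every such $\beta'$ has } |\beta_{k-1}-\beta'|\le4\rho_0 .
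\end{equation}
Let $G$ be $2L$ plus the number of gates. Choose integers $1/\delta$ and $N$ and a rational $\eps$ with
\begin{equation}\label{par}
0<\delta\le c_0\rho/G,\qquad N\ge\delta^{-13},\qquad0<\eps\le\delta^2 .
\end{equation}

\textbf{The reservoir and the oscillator.} The matrix $\bH$ is block diagonal. The reservoir is the block $\eps\mathbf I_N$, with all initial residuals equal to $1$. The oscillator consists of $\delta^{-4}$ copies of
$$
\begin{pmatrix}1&\eps-1\\ \eps-1&1\end{pmatrix}\quad\text{with initial residual}\quad\begin{pmatrix}g+g\gamma^2\\ g-g\gamma^2\end{pmatrix}.
$$

\textbf{The controller and the brakes.} These form the last block $\bH'$. The controller has $G$ coordinates: two \emph{clock} coordinates $j^+,j^-$ in each layer $j$, and one coordinate for each gate. Put $\bff_j=\mathbf e_{j^+}-\mathbf e_{j^-}$, and define the following functions of $\bx$:
$$
C_j=\frac{x_{j^+}+x_{j^-}}{2+2\delta},\qquad Z_j=\frac{\bff_j^T\bx}{2\delta^2},\qquad D_j=\sum_{\text{halting }v:\ \ell(v)<j}x_v,
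$$
$$
R_u=\alpha_u+\lambda_u(C_{j-2}-1)+\lambda'_uZ_{j-1}+\sum_{\ell(v)<j}w_{uv}x_v\qquad(\ell(u)=j\ge3).
$$
In layer $2$ put $R_u=0$. For each pair $(k,\beta')$ above there are $\delta^{-5}$ brake coordinates. Each coordinate has an affine \emph{input} $\varphi_i(\bx)$, given by $\varphi_{1^\pm}=1+\delta$ and
\begin{align*}
\varphi_{j^\pm}&=1-\delta+2\delta C_{j-1}-3\delta D_j\pm\delta^2R_u&&(u\text{ the register of layer }j\ge2),\\
\varphi_v&=1-\delta+\delta C_{j-1}-2\delta C_j-3\delta D_j+\delta^3R_v&&(v\text{ a gate of layer }j),\\
\varphi_i&=1+\delta^7\bigl(x_{v_k}-x_{v^+_{k,\beta'}}-x_{v^-_{k,\beta'}}-\tfrac12\bigr)&&(i\text{ a brake of }(k,\beta')).
\end{align*}
Write $\varphi(\bx)=\varphi(\mathbf 0)+\bK\bx$. Let $\mathbf\Delta$ be diagonal, with entries $\gamma$ on the controller and $1/t_k^\star(\beta')$ on the brakes of $(k,\beta')$. On this block we take the initial residual $\varphi(\mathbf 0)$ and
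$$
\bH'=\mathbf\Delta+M\sum_j\bff_j\bff_j^T-\bK-\bK^T .
$$
Its residual at $\bx$ is therefore
\begin{equation}\label{res}
\bs=\varphi(\bx)-\mathbf\Delta\bx-M\sum_j\bff_j\bff_j^T\bx+\bK^T\bx .
\end{equation}
The biases enter $\bs^{(1)}$ but not $\bH$.

\begin{theorem}\label{thm:sim}
There are positive constants $\rho_0,c_0,c_1$, depending only on $\bar\beta$, with the following property. For a safe program and parameters \eqref{par}, the matrix $\bH$ is positive definite, $n\le2N$ and $\kappa=\Theta(1/\eps)$. For every admissible schedule, Algorithm \ref{alg} determines a run such that:
\begin{enumerate}
\item[(i)] if the run does not halt, then $\IT>c_1/\eps$;
\item[(ii)] if the schedule is constant and the run halts in layer $k$, then $\IT=k+2$;
\item[(iii)] for constant schedules, $z_j$ is continuous in $\beta$ on every interval on which the gates of the layers before $j$ have constant values and do not halt the run.
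\end{enumerate}
\end{theorem}

\begin{proof}
We choose $\rho_0$ and $c_1$ small in terms of $\gamma$, and then $c_0$. Hence every term $O(\delta G)$ is as small as needed, and in particular smaller than $\rho$. There are then at most $\delta^{-6}$ brakes, so $n\le N+2\delta^{-6}\le2N$.

\emph{Step 1: the matrix.} Write $\bK=\bK_0+\bK_1$, where $\bK_0=\frac12\sum_{j\ge3}\lambda'_j\bff_j\bff_{j-1}^T$ and $\lambda'_j$ is the weight of the register of layer $j$. Since $|\lambda'_j|\le M$, the matrix $M\sum_j\bff_j\bff_j^T-\bK_0-\bK_0^T$ is positive semidefinite, and its norm is $O(1)$. The entries of $\bK_1$ within the controller are $O(\delta)$. It has at most $3\delta^{-6}$ other nonzero entries, each of modulus $\delta^7$. So $\|\bK_1\|_2=O(\delta G)$, and the spectrum of $\bH'$ lies in $[\gamma/2,O(1)]$. It follows that $\lambda_{\min}(\bH)=\eps$ and $\kappa=\Theta(1/\eps)$.

The reservoir entries of $\bx_\star$ equal $1/\eps$, and $\|\bs^{(1)}\|_2^2\le2N$. Thus
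\begin{equation}\label{xstar}
N/\eps^2\le\|\bx_\star\|_2^2\le2N/\eps^2 ,
\end{equation}
and $\RSE\ge1/2$ until the reservoir is selected.

\emph{Step 2: regular steps.} All copies of the oscillator evolve identically. Write their residual at time $k\ge0$ as
$$\bigl(g_k+(-1)^{k-1}a_k,\ g_k-(-1)^{k-1}a_k\bigr).$$
Call the first coordinate \emph{high} for odd $k$, and the second for even $k$. The high coordinate has residual $h_k=g_k+a_k$. Step $k$ is \emph{regular} if the following hold, where the conditions on layer $k$ are omitted for $k>L$.
\begin{itemize}
\item The set $\tau_k$ consists of the high coordinates, both clocks of layer $k$, and some gates of layer $k$. Moreover $|t_k-1|\le\delta^3$.
\item The mean of the two clock residuals is within $\delta^3$ of $1+\delta$, and each selected gate has residual within $\delta^2$ of $1$.
\item The number $z_k=\bff_k^T\bs^{(k)}/(2\delta^2)$ and the bits $y_v=1$ for $v\in\tau_k$, $y_v=0$ for the other gates of layer $k$, continue the run.
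\end{itemize}
Suppose that $k\le c_1/\eps$, that all earlier steps are regular, and that no halting gate has been selected. We show that step $k$ is regular.

For $j<k$, the oscillator satisfies
\begin{equation}\label{osc}
\begin{aligned}
g_{j+1}&=g_j-\tfrac\eps2t_jh_j+\beta_j(g_j-g_{j-1}),\\
a_{j+1}&=(1-\tfrac\eps2)t_jh_j-a_j-\beta_j(a_j+a_{j-1}).
\end{aligned}
\end{equation}
Assume inductively that $0\le h_j\le2$ for $j<k$. The first line gives $|g_j-g|\le2\eps j/\gamma$ for $j\le k$. The second is the recurrence of Lemma \ref{lem:osc} with $\psi_j=g_j-g+((1-\eps/2)t_j-1)h_j$. Hence
\begin{equation}\label{close}
|g_k-g|+|a_k-\bar a_k|=O(\eps k+\delta^3)\le\mu/4 .
\end{equation}
Lemma \ref{lem:osc} also gives $g+\bar a_k\ge1+4\mu$ and $g^2+\bar a_k^2\ge(1-2\mu)(1+8\mu)\ge1+4\mu$. Therefore
\begin{equation}\label{good}
1+3\mu\le h_k\le2,\qquad|g_k-a_k|\le1-\mu/2,\qquad1+3\mu\le g_k^2+a_k^2\le2 .
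\end{equation}

We turn to the controller. By \eqref{sum}, at $\bx=\bx^{(k)}$ each layer $j<k$ and each of its gates $v$ satisfy
\begin{equation}\label{read}
C_j=\omega_{j,k}+O(\delta^3),\qquad Z_j=\omega_{j,k}z_j+O(\delta^3),\qquad x_v=\omega_{j,k}y_v(1+O(\delta^2)).
\end{equation}
The entries of $\bx$ in these layers are nonnegative and $O(1)$. Those in later layers and in the brakes vanish. So $D_j=0$, $\bff_j^T\bx=O(\delta^2)$ and $R_u=O(G)$ throughout. A controller coordinate is read only by its own layer, later layers and brakes, and no coordinate reads a brake. Thus \eqref{res} reduces to $s_i=\varphi_i$ on the layers $j\ge k$ and on the brakes. There are five cases.
\begin{enumerate}
\item[(a)] A coordinate selected at a step $j<k$ has $s_i=1-\gamma\omega_{j,k}+O(\delta G)$. As $\gamma\le\gamma\omega_{j,k}\le1$, we get $|s_i|\le1-\gamma/2$.
\item[(b)] An unselected gate $v$ of a layer $j<k$ has $x_v=0$ and
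$$\varphi_v=1+\delta(\beta_j-2)\omega_{j,k}+O(\delta^2)\le1-\delta+O(\delta^2).$$
The entry $(\bK^T\bx)_v$ is $O(\delta^3G)$, plus a nonpositive term $O(\delta G)$ if $v$ is halting. So $0\le s_v\le1-\delta/2$.
\item[(c)] A coordinate of a layer $j>k$ has $s_i=1-\delta+O(\delta^2G)\in[0,1-\delta/2]$.
\item[(d)] In layer $k\ge2$, the clocks have residuals $1+\delta+O(\delta^4)\pm\delta^2R_u$ with a common error term, so $z_k=R_u$. The gates have $s_v=1+\delta^3(R_v+O(\delta))$. Since $\omega_{k-1,k}=1$ and $\omega_{k-2,k}=1+\beta_{k-1}$, \eqref{read} shows that each $R$ differs from its rule \eqref{rule} by $O(\delta^2G)$. Safety gives $|z_k|\le5$. For $k=1$, both clock residuals are $1+\delta$.
\item[(e)] A brake has $1-O(\delta^7)\le s_i\le1-\delta^7/2$.
\end{enumerate}
The reservoir residuals equal $1$. Consequently,
$$
n(\theta_k^2-1)=\sum_i(s_i^2-1)=2\delta^{-4}(g_k^2+a_k^2-1)+O(G),
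$$
and \eqref{good} yields
\begin{equation}\label{theta}
1<\theta_k\le1+O(\delta^{-4}/N)\le1+O(\delta^9).
\end{equation}
So $\tau_k$ has the required form. A gate $v$ of layer $k$ is selected exactly when $\zeta_v=(s_v-\theta_k)/\delta^3\ge0$, and by (d) this number is within $O(\delta)\le\rho$ of its rule. Both $\|\eta_k\|_2^2$ and $\eta_k^T\bH\eta_k$ equal $\delta^{-4}h_k^2+O(G)$. Hence $|t_k-1|=O(\delta^4G)\le\delta^3$, and step $k$ is regular.

Since $L+2\le c_1/\eps$, this induction defines the whole run. Regular steps do not select the reservoir, which proves (i). When $\tau_1,\ldots,\tau_{j-1}$ are fixed, $\bs^{(j)}$ is a continuous function of $\beta$, which proves (iii).

\emph{Step 3: halting.} Let the schedule be constant, and let the run halt in layer $k$. At time $k+1$, the estimates \eqref{close}--\eqref{read}, (a) and (b) still hold. For $j>k$ we now have $D_j=C_k+O(\delta^2)$, so all residuals in these layers lie in $[0,1-\delta/2]$.

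Call the brakes of $(k,\beta')$ \emph{engaged} if both gates $v_{k,\beta'}^\pm$ are $0$. Engaged brakes have residual $1+\delta^7(\frac12+O(\delta^2))$. All other brakes have residual in $[1-O(\delta^7),1-\delta^7/3]$. Thus \eqref{theta} holds at time $k+1$, and $\tau_{k+1}$ consists of the high coordinates and the engaged brakes.

The matrix $\bH$ is diagonal on $\tau_{k+1}$. By \eqref{loc}, this set contains at least $\delta^{-5}$ brakes, against $\delta^{-4}$ high coordinates. The Lipschitz continuity of $t_k^\star$ now gives
$$
t_{k+1}=t_k^\star(\beta)+O(\rho_0+\delta).
$$
Here and below, the constant multiplying $\rho_0$ depends only on $\gamma$.

At time $k+2$, the engaged brakes therefore have residual $O(\rho_0+\delta)$. Since $\eps k=O(\delta)$, \eqref{osc}, \eqref{close} and \eqref{tstar} give $g_{k+2}=g+O(\delta)$ and
$$
a_{k+2}=(t_{k+1}-1)(g+\bar a_{k+1})+\bar a_{k+2}+O(\delta)=O(\rho_0+\delta).
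$$
For small $\rho_0$, the residuals of the oscillator and of the engaged brakes thus have modulus at most $1-\mu/2$.

No controller coordinate was selected at step $k+1$. So \eqref{read} holds at time $k+2$ for the layers $j\le k$, and $D_j=C_k+O(\delta^2)$ for $j>k$. At most nine groups of brakes are engaged, and they add only $O(\delta^2)$ to any entry of $\bK^T\bx$. The bounds for the controller and the other brakes therefore persist.

Hence every residual outside the reservoir has modulus at most $1-\delta^7/3$, while $0<\sum_i(1-s_i^2)=O(\delta^{-5})$. This gives
\begin{equation}\label{release}
1-\delta^7/3<1-O(\delta^{-5}/N)\le\theta_{k+2}<1 .
\end{equation}
So $\tau_{k+2}$ is exactly the reservoir, $t_{k+2}=1/\eps$, and the reservoir residual vanishes at time $k+3$. The other residuals change only through momentum and remain $O(1)$. By \eqref{xstar} and $\lambda_{\min}(\bH)=\eps$,
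$$
\RSE\le\|\bs^{(k+3)}\|_2^2/N=O(\delta^7)<10^{-6}.
$$
This proves (ii).
\end{proof}

\section{The optimal momentum parameter and its complexity}\label{sec:4}
In this section, we apply Theorem \ref{thm:sim} and Lemma \ref{lem:real} to two programs. Registers that are not mentioned have the rule $0$. The first program shows that one matrix can produce every tuning curve of a given complexity.

\begin{theorem}\label{thm:curve}
Let $r\ge1$ and $k_{\max}\ge6$ be integers, and let $0<\rho<1$. There is a rational matrix $\bA$ of full column rank, with $n$ polynomial in $rk_{\max}/\rho$, that has the following property. For every step function $\Phi:[0,\bar\beta]\to\{6,\ldots,k_{\max}\}$ with at most $r$ pieces, there is a $\bb$ in the range of $\bA$ such that
$$\IT(\beta)=\Phi(\beta)$$
for all $\beta\in[0,\bar\beta]$ at distance more than $\rho$ from the jumps of $\Phi$.
\end{theorem}
\begin{proof}
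We may assume $\rho\le\rho_0$. For $k=4,\ldots,k_{\max}-2$ and $i=1,\ldots,r$, place in layer $k-1$ two gates with the rules $\beta_{k-2}-l_{k,i}$ and $\beta_{k-2}-l'_{k,i}$. Call their bits $y_{k,i}$ and $y'_{k,i}$. Give layer $k$ a halting gate with the rule $\sum_i(y_{k,i}-y'_{k,i})-\frac12$.

If the $i$th piece of $\Phi$ has the value $k+2$, let $l_{k,i}\le l'_{k,i}$ be its endpoints. Here the first piece is extended to $-1$ and the last to $2$. In all other cases put $l_{k,i}=l'_{k,i}=2$.

The program is safe, and $\Phi$ affects only its biases. For $\beta$ as in the statement, the sum in layer $k$ is $1$ if $\Phi(\beta)=k+2$ and $0$ otherwise. Apply Theorem \ref{thm:sim}(ii) with the largest allowed $\delta$, $N=\delta^{-13}$ and $\eps=\delta^2$.
\end{proof}

The size of this problem grows with the number of pieces. The second program distinguishes exponentially many intervals of $\beta$ at polynomial size. Below, a \emph{formula} is a conjunction of clauses, each a disjunction of three literals, with repetitions allowed.

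\begin{lemma}\label{lem:sat}
Let $\rho=\rho_0$. For each formula $F$ in variables $X_1,\ldots,X_p$, $p\ge2$, there is a safe program with $G=O(p^3)$ in which only the biases depend on $F$. Each run defines a truth assignment, and the following hold.
\begin{enumerate}
\item[(i)] The run halts if and only if its assignment satisfies $F$, and it then halts in layer $p+5$.
\item[(ii)] If the assignment has $X_1=X_2$, this common value is $1$ exactly when $\beta_2>\bar\beta/2$.
\item[(iii)] Every assignment is produced by the run of Theorem \ref{thm:sim} for all constant $\beta$ in some nondegenerate subinterval of $[\bar\beta/4,3\bar\beta/4]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each layer $j=3,\ldots,p+2$ has three gates with bits $y_{j,1},y_{j,2},y_{j,3}$, whose sum we call $q_j$. The register has the rule
$$
4\beta_2/\bar\beta\quad(j=3),\qquad 3(z_{j-1}-q_{j-1})+\tfrac12\quad(4\le j\le p+2).
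$$
The gate $(j,i)$ has the same rule minus $i$. Thus $y_{j,i}=1$ if $z_j\ge i+2\rho$, and $y_{j,i}=0$ if $z_j<i-2\rho$. In particular, $y_{j,i}=1$ exactly for $i\le q_j$. If $z_j\in[-\rho,4+\rho]$, then $z_j-q_j\in[-2\rho,1+2\rho]$, and the next of these registers lies in $[\frac12-7\rho,\frac72+7\rho]$. So the program is safe. The assignment of a run is $X_i=y_{i+2,2}$.

Layer $p+3$ has a gate for each $\neg X_i$, with bias $\frac12$ and weight $-1$ on $X_i$. Layer $p+4$ has a gate for each of the $(2p)^3$ possible clauses, with weight $-1$ on each of its distinct literals. Its bias is $\frac12$ if the clause belongs to $F$ and $-\frac12$ otherwise. As $\omega_{j,k}\ge1$, this gate is $1$ exactly when the clause belongs to $F$ and is violated. The halting gate in layer $p+5$ has bias $\frac12$ and weight $-1$ on all clause gates. This proves (i).

If $X_1=X_2=0$, then $q_3\le1$ and $z_4<2+2\rho$, so $z_3<\frac32+\rho$. If $X_1=X_2=1$, then $q_3\ge2$ and $z_4\ge2-2\rho$, so $z_3\ge\frac52-\rho$. Since $|z_3-4\beta_2/\bar\beta|\le\rho$, (ii) follows.

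For (iii), fix an assignment and put $J_0=[1.1,1.9]$ and $J_1=[2.1,2.9]$. We construct nested compact intervals $I_j$, $3\le j\le p+3$. On $I_j$, the gates of the layers before $j$ are constant and agree with the assignment. For $j\le p+2$, we also require that $z_j$ takes on $I_j$ a value below $1.1$ and a value above $2.9$.

The interval $I_3=[\bar\beta/4,3\bar\beta/4]$ qualifies. Given $I_j$, the function $z_j$ is continuous on it by Theorem \ref{thm:sim}(iii). Hence it maps some compact subinterval $I_{j+1}$ onto $J_X$, where $X$ is the desired value of $X_{j-2}$. On $I_{j+1}$ we have $q_j=1+X$. If $j\le p+1$, then $z_{j+1}$ takes there a value at most $0.8+\rho$ and a value at least $3.2-\rho$. This completes the induction, and $I_{p+3}$ is the required interval.
\end{proof}

To cover constant and variable momentum together, we ask an algorithm for the first momentum value only. The later values may be chosen with hindsight.

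\begin{definition}
A \emph{selector with ratio $Q$} for a class of schedules is a polynomial-time algorithm that maps each rational consistent problem \eqref{ls} to a rational number $\hat\beta$, such that some schedule in the class with $\beta_2=\hat\beta$ satisfies
$$
\IT\le Q\cdot\min_\beta\IT(\beta).
$$
The minimum is over the constant schedules in the class.
\end{definition}

For the class of constant schedules, the condition is simply $\IT(\hat\beta)\le Q\min_\beta\IT(\beta)$.

\begin{theorem}\label{thm:hard}
Fix $\xi>0$ and a rational $\bar\beta\in(0,1)$. Consider the class of constant schedules in $[0,\bar\beta]$ or, if $\bar\beta<1/2$, the class of all schedules in $[0,\bar\beta]$. The choice $\hat\beta=0$ is a selector with ratio $1+n\kappa\ln(10^6\kappa)$. Unless $\mathrm P=\mathrm{NP}$, there is no selector with ratio $(n\kappa)^{1-\xi}$.
\end{theorem}
\begin{proof}
The first claim follows from Lemma \ref{lem:zero}. For the second, apply Theorem \ref{thm:sim} to the program of Lemma \ref{lem:sat}, with $1/\delta=\Theta(p^3)$, $N=\delta^{-13}$ and $\eps=2^{-p}\delta^2$. All entries have polynomial bit length. So Lemma \ref{lem:real} produces in polynomial time a matrix $\bA_p$, independent of $F$, and a vector $\bb_F$. They satisfy
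\begin{equation}\label{gap}
\begin{aligned}
F\text{ satisfiable}&\ \Longrightarrow\ \IT(\beta)=p+7\text{ for some }\beta\in[0,\bar\beta],\\
F\text{ unsatisfiable}&\ \Longrightarrow\ \IT>c_1/\eps\text{ for every admissible schedule}.
\end{aligned}
\end{equation}
Here $n$ is polynomial in $p$, while $\kappa=\Theta(1/\eps)$ is exponential. After adding unused variables, we may therefore assume that
\begin{equation}\label{ratio}
(n\kappa)^{1-\xi}(p+7)\le c_1/\eps .
\end{equation}

Exact iterates may have exponentially many digits, so we decode the output of the selector without running the method. Let $F$ be a formula in $X_2,\ldots,X_p$, and let $F'$ be $F$ together with two clauses expressing $X_1=X_2$. Call the selector on $(\bA_p,\bb_{F'})$. Add to $F$ the clause $X_2$ if $\hat\beta>\bar\beta/2$, and the clause $\neg X_2$ otherwise.

Suppose that $F$ was satisfiable. By \eqref{gap} and \eqref{ratio}, some admissible schedule with $\beta_2=\hat\beta$ has $\IT\le c_1/\eps$. Its run halts by Theorem \ref{thm:sim}(i). By Lemma \ref{lem:sat}(i) and (ii), its assignment satisfies $F$ and the added clause. So the enlarged formula is still satisfiable.

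Rename $X_2,\ldots,X_p$ cyclically and repeat. After $p-1$ calls, the added clauses specify an assignment. It satisfies the original formula if and only if that formula is satisfiable. Thus 3SAT is in $\mathrm P$.
\end{proof}

\begin{remark}
Theorem \ref{thm:hard} limits every refinement of the error estimate in \cite{TDQG}. Let $B(\bA,\bb,\beta)\ge\IT(\beta)$ be a bound for which a minimizer in $[0,\bar\beta]$ can be computed in polynomial time. Unless $\mathrm P=\mathrm{NP}$, it exceeds $(n\kappa)^{1-\xi}\IT(\beta)$ on some inputs, since otherwise its minimizer would be a selector. In our examples $n$ is polylogarithmic in $\kappa$, so the sharp exponent is that of $\kappa$.
\end{remark}

\begin{remark}
The matrix $\bA_p$ is the same for all formulas in $p$ variables. Hence, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, Theorem \ref{thm:hard} remains true when the selector receives any information of polynomial length about $\bA$, however expensive it is to compute.
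\end{remark}

\begin{remark}
The examples also apply to the count sketch variant of \cite{TDQG}. Append any number of zero rows to an example with $m$ rows. With probability at least $1-m^2/(2d)$, a count sketch with $d$ rows sends the original rows to distinct rows. It then preserves $\bH$ and $\bs^{(1)}$, and hence the iterates for all schedules.
\end{remark}

\section{The variable momentum in $[0,1]$ and its complexity}\label{sec:5}
Large or variable momentum can interrupt the oscillator. In this section, the controller detects any large momentum value and starts a long chain of steps that make no progress.

\begin{theorem}\label{thm:all}
Fix $\xi>0$. Unless $\mathrm P=\mathrm{NP}$, there is no selector with ratio $n^{1-\xi}$ for any class of schedules in $[0,1]$ that contains the constant schedules in $[0,1/4]$.
\end{theorem}
\begin{proof}
\emph{The construction.} Take $\bar\beta=1/3$ and the program of Lemma \ref{lem:sat}. Add to each layer $j=3,\ldots,p+5$ an \emph{alarm} gate with the rule $\beta_{j-1}-0.29$. Add a layer $p+6$ containing an alarm gate with the rule $1$. Choose $1/\delta=\Theta(p^3)$ and $N=\delta^{-r}$, where $r\ge\max\{13,8/\xi\}$ is a fixed integer.

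Append to the problem of Section \ref{sec:3} a chain of $S=\delta^3N$ coordinates $o_1,\ldots,o_S$, with initial residuals $1-\delta^{-6}/N$. Let $n\le2N$ be the new dimension. Put $\eps=n^{-3}$ and $\Lambda=n^6$, and add the symmetric entries
$$
H_{o_io_i}=\Lambda^{2i},\qquad H_{o_io_{i+1}}=-\Lambda^{2i+1}/4,\qquad H_{o_1v}=-\delta\Lambda\quad(v\text{ an alarm gate}).
$$
Divide row and column $o_i$ by $\Lambda^i$. The chain then has eigenvalues at least $1/2$, and its coupling to $\bH'$ has norm at most $\delta\sqrt G$. So the enlarged block has eigenvalues at least $\gamma/4$, both after and before this scaling. The problem is still computable in polynomial time.

Until an alarm gate is selected, the chain residuals keep their initial values. They contribute a negative term $O(\delta^{-3})$ to $\sum_i(s_i^2-1)$. Thus \eqref{theta} and \eqref{release} still hold, and the chain stays below the threshold. The proof of Theorem \ref{thm:sim} therefore applies up to that time, with final error $\RSE=O(\delta^3)$.

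For constant $\beta\le1/4$, the alarms in the layers up to $p+5$ are $0$. If the run halts, layer $p+6$ is not selected before the method stops. Hence Lemma \ref{lem:sat} still gives a constant $\beta\le1/4$ with $\IT(\beta)=p+7$ whenever $F$ is satisfiable.

\emph{Every schedule leads to halting or to an alarm.} Consider any schedule in $[0,1]$. Let $3\le j\le p+6$. Suppose that the steps before $j$ are regular and select no alarm or halting gate, and that $\beta_2,\ldots,\beta_{j-2}\le1/3$.

If $\beta_{j-1}\le1/3$, then step $j$ is regular, because $\tau_j$ and $t_j$ do not depend on later momentum values. For any $\beta_{j-1}\le1$, \eqref{read} holds at time $j$ with weights $\omega\le5/2$, and the oscillator residuals are $O(1)$ by \eqref{osc}. So all residuals are $O(1)$, cases (d) and (e) apply, and $|\theta_j-1|=O(\delta^{-4}/N)$. In particular, the chain is not selected. If $\beta_{j-1}>1/3$ or $j=p+6$, the alarm of layer $j$ has residual at least $1+\delta^3(0.04-O(\delta))$ and is selected.

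By induction, one of two things happens. Either an alarm is first selected at a step $j\le p+6$ as just described. Or $\beta_2,\ldots,\beta_{p+4}\le1/3$, and the first $p+5$ steps are regular and form a halting run.

\emph{An alarm forces $\IT>S$.} Let an alarm first be selected at step $j$. Outside the chain, $\bH$ has norm $O(1)$. Also $\|\eta_j\|_2^2=O(n)$, and $\eta_j^T\bH\eta_j\ge\gamma/8$ because a controller coordinate is selected. So $t_j$ lies between a positive constant and $O(n)$. All alarm gates have residual $1+O(\delta G)>0$ at time $j$. The residual of $o_1$ at time $j+1$ is therefore some $\nu_1\ge\Lambda/n=n^5$.

We claim that step $j+i$ selects only $o_i$, for $1\le i\le S$, and that its residual $\nu_i$ at that time satisfies $\nu_i\ge\Lambda\nu_{i-1}/4$ for $i\ge2$. Assume this for all smaller indices. The weights in \eqref{sum} are at most $n$. So at time $j+i$, the entries of $\bx$ outside the chain are $O(n^2)$. On the chain,
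$$
x_{o_l}=\omega_{j+l,j+i}\,\nu_l\Lambda^{-2l}\quad(l<i),\qquad x_{o_l}=0\quad(l\ge i).
$$
For $i=1$, all residuals other than $\nu_1$ are $O(n^3)$. For $i\ge2$, the displayed formula gives $\nu_i\ge\Lambda\nu_{i-1}/4$. For $l<i$, each of the three terms of $(\bH\bx)_{o_l}$ has modulus at most $n\nu_{i-1}$, where for $l=1$ the alarm gates together form one term. The residuals outside the chain are $O(n^3)+O(n\nu_1/\Lambda)$, and those beyond $o_i$ are below $1$. So all residuals other than $\nu_i$ have modulus at most $4n\nu_{i-1}\le16n\nu_i/\Lambda$.

In both cases the other residuals are smaller in modulus than $\nu_i/\sqrt n\le\theta_{j+i}$, which proves the claim. During these steps the reservoir entries of $\bx$ are $O(n^2)$, whereas those of $\bx_\star$ equal $n^3$. By \eqref{xstar}, $\RSE\ge1/4$ throughout, and so $\IT>S$.

\emph{The reduction.} For large $p$ we have $S/(p+7)\ge\delta^4N=N^{1-4/r}\ge n^{1-\xi}$. On a satisfiable formula, the schedule promised by a selector thus has $\IT\le S$. It must produce a halting run with $\beta_2,\ldots,\beta_{p+4}\le1/3$, to which Lemma \ref{lem:sat}(i) and (ii) apply. The decoding in the proof of Theorem \ref{thm:hard} now decides 3SAT.
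\end{proof}

\section{Conclusion}\label{sec:6}
We have shown that the mADBCD method can execute a threshold circuit on its own momentum parameter. On any fixed range $[0,\bar\beta]$ with $\bar\beta<1$, its tuning curve can be an arbitrary step function with integer values at least $6$, away from the jumps. Unless $\mathrm P=\mathrm{NP}$, no efficient choice of $\beta$ in this range improves the worst-case ratio $n\kappa$ of $\beta=0$ by a fixed power. Efficient rules for variable momentum face the same barrier for $\bar\beta<1/2$, and the barrier $n^{1-\xi}$ on $[0,1]$. In this worst-case sense, both closing questions of \cite{TDQG} have negative answers for Algorithm \ref{alg}.

The examples are far too large for numerical experiments, and they do not conflict with the regular behavior observed in \cite{TDQG} on Gaussian matrices. They also do not cover methods that change the step length together with the momentum, such as \cite{ZHSX}. We do not know whether tuning remains hard when $\kappa$ is bounded.

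\begin{thebibliography}{99}
\bibitem{BW} Bai, Z.-Z., Wu, W.-T.: On greedy randomized coordinate descent methods for solving large linear least-squares problems. Numer. Linear Algebra Appl. 26(4), e2237 (2019).
\bibitem{CRW} Chatziafratis, V., Roughgarden, T., Wang, J.R.: On the computational power of online gradient descent. In: Conference on Learning Theory (2019).
\bibitem{CH} Chen, J.-Q., Huang, Z.-D.: A fast block coordinate descent method for solving linear least-squares problems. East Asian J. Appl. Math. 12, 406--420 (2022).
\bibitem{DS} Disser, Y., Skutella, M.: The simplex algorithm is NP-mighty. In: ACM--SIAM Symposium on Discrete Algorithms (2015).
\bibitem{GPS} Greenbaum, A., Pt\'ak, V., Strako\v{s}, Z.: Any nonincreasing convergence curve is possible for GMRES. SIAM J. Matrix Anal. Appl. 17(3), 465--469 (1996).
\bibitem{GR} Gupta, R., Roughgarden, T.: A PAC approach to application-specific algorithm selection. SIAM J. Comput. 46(3), 992--1017 (2017).
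\bibitem{KCBT} Khodak, M., Chow, E., Balcan, M.-F., Talwalkar, A.: Learning to relax: setting solver parameters across a sequence of linear system instances. In: International Conference on Learning Representations (2024). arXiv:2310.02246.
\bibitem{LL} Leventhal, D., Lewis, A.S.: Randomized methods for linear constraints: convergence rates and conditioning. Math. Oper. Res. 35(3), 641--654 (2010).
\bibitem{Pol} Polyak, B.T.: Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys. 4(5), 1--17 (1964).
\bibitem{Sha} Sharma, D.: Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887 (2026).
\bibitem{SS} Siegelmann, H.T., Sontag, E.D.: On the computational power of neural nets. J. Comput. Syst. Sci. 50(1), 132--150 (1995).
\bibitem{TDQG} Tan, L.-Z., Deng, M.-Y., Qiu, J.-L., Guo, X.-P.: On the adaptive deterministic block coordinate descent methods with momentum for solving large linear least-squares problems. arXiv:2410.20108 (2024).
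\bibitem{WZW} Wu, N.-C., Zuo, Q., Wang, Y.: On the Polyak momentum variants of the greedy deterministic single and multiple row-action methods. arXiv:2212.06358 (2022).
\bibitem{You} Young, D.M.: Iterative Solution of Large Linear Systems. Academic Press, New York (1971).
\bibitem{ZHSX} Zeng, Y., Han, D., Su, Y., Xie, J.: On adaptive stochastic heavy ball momentum for solving linear systems. arXiv:2305.05482 (2023).
\end{thebibliography}

\end{document}
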